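\documentclass[runningheads,12pt]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amssymb}
\usepackage{amsmath}

\title{Bundled Fragments on Finite Kripke Frames}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A bundle is one box with a string of quantifiers on either side. We study satisfiability for bundled fragments of equality-free first-order modal logic when there are finitely many worlds and the domains are arbitrary. For every finite non-empty set of bundles, over increasing and over constant domains, we prove a dichotomy with an explicit criterion. Either the fragment has the finite model property and the problem is decidable, or the problem is $\Sigma^0_2$-complete, already with one binary predicate letter. The second case includes $\Box\exists$ over constant domains. It also includes $\exists\Box$ together with $\Box\exists$ over increasing domains, which is known to be decidable on arbitrary frames.
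\end{abstract}

\section{Intro}

In a bundled fragment, a quantifier may occur only when attached to a modality \cite{Wang,PRW}. The undecidability proof of \cite{PRW} for constant domains makes a binary relation uniform across worlds. Liu \cite{Liu} observed that this step fails for $\Box\exists$, and repaired it by adding a second quantifier to the bundle, obtaining $\Box\exists^2$. The obstacle is that in $\Diamond\forall x\Diamond\forall y\,\varphi$ each value of $x$ may be sent to a world of its own.

For infinitely many values of $x$, this takes infinitely many worlds. So we ask: \emph{which bundled fragments are decidable when the frame is finite and the domains are unrestricted?} We answer this for all finite sets of bundles that have one modality each. Some cases are shown below.

\begin{center}
\begin{tabular}{|c|c|c|}
\hline
Bundles & Finite frame, increasing domain & Finite frame, constant domain\\
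\hline
$\exists\Box$ & Decidable & Decidable\\
$\forall\Box$ & Decidable & $\Sigma^0_2$-complete\\
$\Box\exists$ & Decidable & $\Sigma^0_2$-complete\\
$\Box\forall$ & Decidable & $\Sigma^0_2$-complete\\
$\Box\exists^2$ & Decidable & $\Sigma^0_2$-complete\\
$\forall\Box,\ \Box\exists,\ \Box\forall$ & Decidable & $\Sigma^0_2$-complete\\
$\forall\Box,\ \Box\exists^2$ & $\Sigma^0_2$-complete & $\Sigma^0_2$-complete\\
$\exists\Box,\ \Box\exists$ & $\Sigma^0_2$-complete & $\Sigma^0_2$-complete\\
\hline
\end{tabular}
\end{center}

In general, a fragment either has the finite model property or is $\Sigma^0_2$-complete on finite frames (Theorems \ref{fmp} and \ref{hard}). Definition \ref{tame} says which. In the second case, the formulas valid on finite frames have no recursive axiomatization.

The closest work on bundles is by Liu, Padmanabha, Ramanujam and Wang \cite{LPRW}, who study the combinations of the four basic bundles on arbitrary frames. They show that $\Box\exists$ over constant domains, and $\exists\Box$ with $\Box\exists$ over increasing domains, lack the finite model property. Joshi and Padmanabha \cite{JP} prove that the latter fragment is nevertheless decidable. Restricting it to finite frames therefore takes it from decidable to $\Sigma^0_2$-complete.

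The closest work on finite frames is by Rybakov and Shkatov \cite{RS}; see also Theorem 16 in the introduction of \cite{Ryb}. They show that validity in the unbundled language is both $\Sigma^0_1$-hard and $\Pi^0_1$-hard on many classes of finite frames, including all finite frames, finite equivalence relations and finite linear orders. For these classes we obtain the exact level, $\Pi^0_2$-completeness, and we obtain it inside bundled fragments (Corollary \ref{classes}). Their result needs only three variables, whereas ours uses more.

Our hardness results concern finite frames with unrestricted domains. We make no claim about $\Box\exists$ over constant domains when the frame is arbitrary or when the domain is finite.

\section{Languages}

There are predicate letters of every arity $n\geq0$. There is no equality, and there are no constants or function symbols.

\begin{definition}[Bundles]
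A bundle is a word $\mathsf p\Box\mathsf s$ with $\mathsf p,\mathsf s\in\{\forall,\exists\}^*$. For a non-empty set $B$ of bundles, the language $\mathcal L_B$ is
$$\varphi::=P\overline x\mid\neg\varphi\mid(\varphi\land\varphi)\mid\mathsf p\overline x\,\Box\,\mathsf s\overline y\,\varphi\qquad(\mathsf p\Box\mathsf s\in B),$$
where $\mathsf p\overline x$ and $\mathsf s\overline y$ attach one variable to each quantifier.
\end{definition}

Thus Liu's $\mathcal L_{\Box\exists^2}$ is $\mathcal L_{\{\Box\exists\exists\}}$. Negation provides the dual of each bundle, for instance $\Diamond\forall$ from $\Box\exists$. We write $\top$ for a propositional tautology.

A \textbf{sub-bundle} is obtained by deleting quantifiers. Sub-bundles are definable by vacuous quantification, so we use them freely in $\mathcal L_B$. In particular, $\Box$ and $\Diamond$ are always available.

A formula is in \textbf{positive normal form} (PNF) if negation occurs only in literals. A \textbf{positive combination} uses only $\land$ and $\lor$. Bound variables are renamed whenever a substitution requires it.

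\section{Semantics}

\begin{definition}[Models]
An increasing domain model $\mathcal M=(W,R,D,\delta,\{V_w\}_{w\in W})$ consists of
\begin{itemize}
\item a frame $(W,R)$, with $W\neq\emptyset$ and $R\subseteq W\times W$;
\item non-empty local domains $\delta(w)\subseteq D$, with $\delta(w)\subseteq\delta(v)$ whenever $wRv$;
\item a relation $V_w(P)\subseteq D^n$ for each world $w$ and each $n$-ary letter $P$.
\end{itemize}
It is a constant domain model if $\delta(w)=D$ for all $w$.
\end{definition}

Truth is defined as usual. At $w$, quantifiers range over $\delta(w)$ and $\Box$ ranges over the successors of $w$. A valuation used at $w$ must send the free variables into $\delta(w)$. We often write $w\vDash\varphi(\overline a)$, with elements in place of variables.

A model is \textbf{finite} if both $W$ and $D$ are finite. A fragment has the \textbf{finite model property} over increasing (constant) domains if each of its formulas that has a model of this kind has a finite one.

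\begin{definition}[Finite-frame satisfiability]
A formula is finite-frame satisfiable over increasing (constant) domains if it is true at some world, under some valuation, in an increasing (constant) domain model with $W$ finite.
\end{definition}

\begin{proposition}\label{upper}
For either kind of domain, finite-frame satisfiability is in $\Sigma^0_2$.
\end{proposition}
\begin{proof}
Fix a finite frame. Introduce a letter $P_w$ for each letter $P$ and world $w$, and a unary letter for each $\delta(w)$. Boxes then become finite conjunctions. So satisfiability on this frame is satisfiability of a first-order sentence, computable from the frame and the formula, and this is a $\Pi^0_1$ condition. Now quantify existentially over finite frames. \qed
\end{proof}

\section{Decidability results}

\begin{definition}[Tame sets]\label{tame}
A set of bundles is tame for constant domains if it is included in $\exists^*\Box$. It is tame for increasing domains if it is included in one of
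$$B_1=\exists^*\forall^*\Box,\qquad B_2=\forall^*\Box\ \cup\ \forall^*\Box\exists\ \cup\ \forall^*\Box\forall,\qquad B_3=\Box\exists^*\ \cup\ \Box\forall^*.$$
\end{definition}

For bundles with one quantifier, the next theorem is known from tableau constructions \cite{Wang,PRW,Liu,LPRW}. The loosely bundled fragment of \cite{LPRW} also allows some longer prefixes. We adapt these arguments, including the use in \cite{LPRW} of a bounded stock of witnesses for $\exists\Diamond$, to cover all tame sets.

\begin{theorem}\label{fmp}
If $B$ is tame for increasing (constant) domains, then $\mathcal L_B$ has the finite model property over increasing (constant) domains.
\end{theorem}

\begin{proof}
\emph{Increasing domains.} We may assume that $B$ is $B_1$, $B_2$ or $B_3$. Let $\mathcal S$ be the Boolean closure of the formulas $\mathsf s\overline y\,\varphi$ with $\Box\mathsf s\in B$ and $\varphi\in\mathcal L_B$. It contains $\mathcal L_B$. We show by induction on modal depth that every satisfiable $\psi\in\mathcal S$ has a finite model. At depth $0$ the argument makes no use of the induction hypothesis.

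A \emph{component} is a literal, a formula $\forall\overline z\Box\alpha$, or a formula $\forall\overline z\exists\overline u\Diamond\alpha$, where $\alpha\in\mathcal S$ and the tuples may be empty. In PNF, $\psi$ is a positive combination of the following formulas.
\begin{itemize}
\item For $B_1$: literals, $\exists\overline x\forall\overline z\Box\alpha$ and $\forall\overline z\exists\overline u\Diamond\alpha$.
\item For $B_2$: $\exists y\varphi$ and $\forall y\varphi$, with $y$ possibly vacuous, where $\varphi$ is a positive combination of literals, $\forall\overline z\Box\alpha$ and $\exists\overline u\Diamond\alpha$.
\item For $B_3$: $\exists\overline y\varphi$ and $\forall\overline y\varphi$, where $\varphi$ is a positive combination of literals, $\Box\alpha$ and $\Diamond\alpha$.
\end{itemize}
Take the conjunction of those that are true in a given model of $\psi$, and replace their leading existential variables by fresh free variables. For $B_2$ and $B_3$, merge the leading universal quantifiers, using that $\forall$ distributes over $\land$. For $B_1$, prefix a vacuous $\forall y$.

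We get a satisfiable formula $\forall\overline y\chi$ that implies $\psi$ and has no greater modal depth. Here $\chi$ is a positive combination of components, and one of the following holds:
\begin{itemize}
\item[(a)] $\overline y$ is a single variable $y$;
\item[(b)] $\overline u$ is empty in every component of $\chi$.
\end{itemize}

Let $\mathcal M,w,\sigma\vDash\forall\overline y\chi$, where $\sigma:Y\to\delta(w)$ and $Y$ is a finite non-empty set of variables containing the free ones and no bound ones. We define a finite set $Z\supseteq Y$ of variables, a map $h_0:Z\to\delta(w)$, and a family of \emph{admissible} maps.

In case (a), the \emph{type} of $a\in\delta(w)$ is the set of components of $\chi$ true at $w$ under $\sigma(a/y)$. Let $n$ be the number of quantifier occurrences in $\forall y\chi$. Form $Z$ by adding to $Y$, for each realized type, $n$ \emph{spare} variables. Let $h_0$ extend $\sigma$ by sending these to an element of that type. A map $h:Z\to\delta(w)$ is admissible if it extends $\sigma$ and $h(e)$ has the type of $h_0(e)$ for all $e\in Z$. In case (b), put $Z=Y$, and let $h_0=\sigma$ be the only admissible map.

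Let $\Delta$ be the set of instances $\kappa[\overline e/\overline y]$ that are true at $w$ under $h_0$, where $\kappa$ is a component of $\chi$ and $\overline e$ is from $Z$. Then $\Delta$ is true at $w$ under every admissible map. Hence
$$\Gamma=\{\alpha[\overline e/\overline z]\mid\forall\overline z\Box\alpha\in\Delta,\ \overline e\text{ from }Z\}$$
is true at every successor of $w$ under every admissible map.

Consider $\forall\overline z\exists\overline u\Diamond\alpha\in\Delta$ and $\overline e$ from $Z$, and put $\beta=\alpha[\overline e/\overline z]$. For some $\overline c$ from $\delta(w)$, the formula $\beta$ is true at a successor of $w$ under $h_0(\overline c/\overline u)$. In case (a), at most $1+|\overline z|$ spare variables occur in $\beta$. So we can choose distinct spare variables $\overline e'$, not occurring in $\beta$, whose types are those of $\overline c$. In case (b), let $\overline e'$ be empty. The map $h_0(\overline c/\overline e')$ is admissible, and it shows that $\Gamma\cup\{\beta[\overline e'/\overline u]\}$ is satisfiable.

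By the induction hypothesis, this finite set has a finite model. As there is no equality, duplicating elements preserves truth. So we may assume that $Z$ lies in the local domain of the distinguished world and that the valuation is the identity.

Take one such model for each choice of $\forall\overline z\exists\overline u\Diamond\alpha$ and $\overline e$, with disjoint sets of worlds. Add a root with local domain $Z$ whose successors are the distinguished worlds. Make $P\overline e$ true at the root iff $h_0(\overline e)\in V_w(P)$. Under the identity valuation the root satisfies $\Delta$. Since $\chi$ is a positive combination, it satisfies $\forall\overline y\chi$, and hence $\psi$.

\medskip
\emph{Constant domains.} Consider a satisfiable PNF formula of length $\ell$, built with the operators $\exists\overline x\Box$ and $\forall\overline x\Diamond$. Let $Z$ be a set of $\ell$ variables containing its free variables and none of its bound ones. Let $\Gamma$ be any satisfiable set of formulas of this kind, of total length at most $\ell$, with free variables in $Z$ and bound variables outside $Z$. We show by induction on modal depth that $\Gamma$ has a finite model with constant domain $Z$, under the identity valuation.

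Split conjunctions and choose true disjuncts. Then replace each $\exists\overline x\Box\alpha$ by $\Box\alpha[\overline e/\overline x]$, using distinct unused variables of $Z$. There are enough, since the number of free variables plus the number of quantifiers is at most $\ell$. The resulting set $\Gamma'$ is satisfiable and implies $\Gamma$.

For each $\forall\overline x\Diamond\beta\in\Gamma'$ and $\overline e$ from $Z$, the set $\{\beta[\overline e/\overline x]\}\cup\{\alpha\mid\Box\alpha\in\Gamma'\}$ is satisfiable. It has total length at most $\ell$ and smaller modal depth. Put the models given by the induction hypothesis below a new root that satisfies the literals of $\Gamma'$. \qed
\end{proof}

\begin{corollary}
If $B$ is finite and tame for the chosen kind of domain, then satisfiability and finite-frame satisfiability coincide on $\mathcal L_B$ and are decidable.
\end{corollary}
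\begin{proof}
They coincide by Theorem \ref{fmp}. Having a finite model is recursively enumerable. So is unsatisfiability, by the standard translation into first-order logic. \qed
\end{proof}

\section{Undecidability Results}

Fix a kind of domain and a finite set $B$ that is not tame for it. All models in this section are of that kind. A constant domain model qualifies in both cases.

We first show that $\mathcal L_B$ can say ``$\forall x\exists z\,\varphi$ holds a few steps from here''. For the basic bundles, this pattern is what separates the fragments with and without the finite model property in \cite{LPRW}.

\begin{lemma}\label{macro}
There are $d\in\{2,3\}$ and a computable operation $\varphi\mapsto\mathsf Qxz\,\varphi$ on $\mathcal L_B$ with the following properties, for all values of the remaining free variables.
\begin{itemize}
\item[(Q1)] If $w\vDash\mathsf Qxz\,\varphi$, then there are a world $v$ with $wR^dv$, a local domain $U$ of the model with $\delta(w)\subseteq U\subseteq\delta(v)$, and a function $f:U\to U$ such that $v\vDash\varphi(a,f(a))$ for all $a\in U$.
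\item[(Q2)] Suppose the domain is constant and $w_{i+1}$ is the only successor of $w_i$ for each $i<d$. Then $w_0\vDash\mathsf Qxz\,\varphi$ iff $w_d\vDash\forall x\exists z\,\varphi$.
\end{itemize}
\end{lemma}

\begin{proof}
We use rows 1--2 of the following table for constant domains, and rows 3--7 for increasing domains.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|l|l|}
\hline
 & Sub-bundles needed & $\mathsf Qxz\,\varphi$\\
\hline
1 & $\{\Box\exists\}$ & $\Diamond\forall x(\Diamond\top\land\Box\exists z\varphi)$\\
2 & $\{\Box\forall\}$ or $\{\forall\Box\}$ & $\Diamond\Diamond\top\land\Box\forall x\Box\forall z((\Diamond\varphi\to\Box\varphi)\land\Diamond\exists z\varphi)$\\
\hline
3 & $\{\exists\Box,\Box\exists\}$ & $\Diamond\forall x(\Diamond\top\land\exists z\Box\varphi)$\\
4 & $\{\Box\exists\forall\}$ & $\Diamond\forall x\exists z(\Diamond\top\land\Box\varphi)$\\
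5 & $\{\exists\Box,\Box\forall\}$, $\{\forall\exists\Box\}$ or $\{\Box\forall\exists\}$ & $\Diamond\Diamond\top\land\Box\forall x\exists z\Box\varphi$\\
6 & $\{\forall\Box,\Box\exists\exists\}$ & $\Diamond\forall x\forall z((\Diamond\varphi\to\Box\varphi)\land\exists z\Diamond\varphi)$\\
7 & $\{\forall\Box,\Box\forall\forall\}$ & $\Diamond\top\land\Box\forall x\forall z((\Diamond\varphi\to\Box\varphi)\land\exists z\Diamond\varphi)$\\
\hline
\end{tabular}
\end{center}

In row 2 we take $d=3$, and we use that $\forall x\Box$ and $\Box\forall x$ are interchangeable over constant domains. In the other rows $d=2$.

Some row applies. For constant domains, a bundle outside $\exists^*\Box$ has $\forall\Box$, $\Box\forall$ or $\Box\exists$ as a sub-bundle. For increasing domains, suppose that no row applies. By rows 4 and 5, every $\mathsf p\Box\mathsf s\in B$ has $\mathsf p\in\exists^*\forall^*$ and $\mathsf s\in\exists^*\cup\forall^*$. If every $\mathsf s$ is empty, then $B\subseteq B_1$. If every $\mathsf p$ is empty, then $B\subseteq B_3$. Otherwise, by rows 3 and 5, no $\mathsf p$ contains $\exists$. Then some $\mathsf p$ contains $\forall$, so by rows 6 and 7 every $\mathsf s$ has length at most $1$, and $B\subseteq B_2$. In each case $B$ is tame, a contradiction.

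For (Q1) in row 1, let $w'$ witness the first diamond, let $v$ be any successor of $w'$, and put $U=D$. In each other row there is a world $w'$ with $wR^{d-1}w'$ and
$$w'\vDash\Diamond\top\land\forall x\exists z\Box\varphi.$$
In rows 2, 6 and 7 this is because each $x$ has a $z$ with $\Diamond\varphi$, and therefore with $\Box\varphi$. Let $v$ be any successor of $w'$, and put $U=\delta(w')$.

For (Q2), note that $\Box$ and $\Diamond$ agree at a world with exactly one successor, and that over a constant domain they then commute with both quantifiers. \qed
\end{proof}

Write $\mathsf Ax\,\varphi$ for $\mathsf Qxz'\varphi$ with $z'$ vacuous. Applying (Q1) repeatedly gives:
\begin{itemize}
\item[(A)] If $w\vDash\mathsf Ax_1\cdots\mathsf Ax_k\,\varphi$, then for every $\overline a\in\delta(w)^k$ there is a world $v$ with $wR^{kd}v$ and $v\vDash\varphi(\overline a)$.
\end{itemize}
The world $v$ may depend on $\overline a$. This is the obstacle described in the Intro.

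\begin{definition}[Tilings]
A tile system is a tuple $\mathcal T=(T,\mathit{Hor},\mathit{Ver},t_0,t_*)$, where $T$ is finite, $\mathit{Hor},\mathit{Ver}\subseteq T^2$, and $t_0,t_*\in T$ are distinct. A tiling is a map $\tau:\mathbb N^2\to T$ with $\tau(0,0)=t_0$ such that, for all $i,j$,
$$(\tau(i,j),\tau(i+1,j))\in\mathit{Hor}\quad\text{and}\quad(\tau(i,j),\tau(i,j+1))\in\mathit{Ver}.$$
Its weight is the cardinality of $\{j\mid\tau(j,0)\neq t_*\}$.
\end{definition}

\begin{lemma}\label{tiles}
The existence of a tiling of finite weight is $\Sigma^0_2$-hard, even for tile systems that are promised to have a tiling.
\end{lemma}
\begin{proof}
Let $A=\{e\mid\exists n\forall l\ r(e,n,l)\}$ with $r$ decidable. Let $M_e$ be a deterministic Turing machine with a one-way infinite tape that first moves right until it finds a blank. Having passed $n$ ones, it searches for an $l$ with $\neg r(e,n,l)$, and halts if it finds one.

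Apply the standard encoding of Turing machines by origin-constrained tilings \cite{BGG}. In it, successive rows describe successive configurations, and a halting configuration cannot be continued. Use three tiles for the bottom row: $t_0$ for the left end marker scanned in the initial state, $t_1$ for a one, and $t_*$ for a blank. Allow $t_1$ or $t_*$ to the right of $t_0$ and $t_1$, and only $t_*$ to the right of $t_*$.

The possible bottom rows are $t_0t_1^nt_*^\omega$ and $t_0t_1^\omega$. Such a row extends to a tiling iff $M_e$ runs forever on the tape it describes. So $t_0t_1^\omega$ always extends, and there is a tiling of finite weight iff $e\in A$. \qed
\end{proof}

The reduction rests on the following idea. On a finite frame, one world must serve infinitely many terms of any sequence of values of $x$. Below that world, an atom $F(x,y)$ can be made uniform for these $x$ and for \emph{all} $y$. The formula cannot tell which values these are. So it demands a tiled triangle for every finite increasing list of elements, with the list coded by $y$. Only the lists of served elements will matter.

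Fix $\mathcal T$. We use a unary letter $C$ and the following binary letters, shown with their intended meanings.

\begin{center}
\begin{tabular}{|l|l|}
\hline
$N(a,y)$ & $y$ is the one-element list $(a)$\\
$G(y,z)$ & $z$ is the list $y$ with one entry appended\\
$E(a,y)$ & the last entry of $y$ is $a$\\
\hline
$L(a,b)$ & $a<b$\\
$I(a,y)$ & $y$ is strictly increasing and its last entry is $a$\\
$S(a,p)$ & $p$ is a strictly increasing list $y$ with some $b$ appended,\\
 & and $b$ immediately follows $a$ in $y$\\
$T_t(a,y)$, $t\in T$ & $y=(a_0,\dots,a_j)$ is strictly increasing,\\
 & and $a=a_i$ and $\tau(i,j-i)=t$ for some $i\leq j$\\
\hline
\end{tabular}
\end{center}

Abbreviate $G(y,z)\land E(b,z)$ by $J(y,b,z)$. Let $\xi(a,b,c,y,z,p,q)$ be the conjunction of the following clauses. Clause (\ref{c5}) is taken for every $t\in T$, and clause (\ref{c6}) for all $t\neq t'$.
\begin{align}
&N(a,y)\to L(a,y)\land I(a,y)\land T_{t_0}(a,y)\label{c1}\\
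&L(a,y)\land N(y,z)\to L(a,z)\label{c2}\\
&I(a,y)\land L(a,b)\land J(y,b,z)\land J(z,b,p)\to I(b,z)\land S(a,p)\label{c3}\\
&S(a,p)\land J(y,b,p)\land G(y,z)\land I(c,z)\land J(z,b,q)\to S(a,q)\label{c4}\\
&T_t(a,y)\land G(y,z)\land J(z,b,p)\land S(a,p)\to{}\notag\\
&\qquad\qquad\Big(\bigvee_{(t,t')\in\mathit{Ver}}T_{t'}(a,z)\Big)\land\Big(\bigvee_{(t,t')\in\mathit{Hor}}T_{t'}(b,z)\Big)\label{c5}\\
&\neg(T_t(a,y)\land T_{t'}(a,y))\label{c6}\\
&I(a,y)\land G(y,z)\to T_{t_*}(a,y)\lor(\neg Cy\land Cz)\label{c7}
\end{align}

\begin{definition}[Translation]
Let $m=7d+1$ and $\mathcal F=\{L,I,S\}\cup\{T_t\mid t\in T\}$. Define the $\mathcal L_B$ formulas
\begin{align*}
\gamma(a,y)&:=\bigwedge_{F\in\mathcal F}\big(\Box^mF(a,y)\lor\Box^m\neg F(a,y)\big),\\
\varepsilon(y,a,z)&:=\Box^m\big(J(y,a,z)\land(Cy\to Cz)\big),\\
\zeta&:=\mathsf Aa\,\mathsf Ab\,\mathsf Ac\,\mathsf Ay\,\mathsf Az\,\mathsf Ap\,\mathsf Aq\,\Diamond\xi,\\
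\theta_{\mathcal T}&:=\mathsf Qaz\Big(\Box^{d+m}N(a,z)\land\mathsf Qyz\big(\gamma(a,y)\land\varepsilon(y,a,z)\land\zeta\big)\Big).
\end{align*}
\end{definition}

The conjunct $\gamma$ plays the role of the uniformity formula of \cite{PRW,Liu}. The modal depth of $\theta_{\mathcal T}$ is $9d+1$, and every atom outside $\top$ occurs at exactly that depth.

\begin{lemma}\label{forth}
If $\mathcal T$ has a tiling $\tau$, then $\theta_{\mathcal T}$ has a constant domain model. If $\tau$ has finite weight, then the frame can be taken finite.
\end{lemma}
\begin{proof}
Let $K=\{j\mid\tau(j,0)\neq t_*\}$, and note that $0\in K$. The frame is a path $w_0,\dots,w_{9d}$ together with leaves $u_j$ for $j\in K$, which are the successors of $w_{9d}$.

The domain is $\mathbb N$. Identify it, by a bijection, with the set of non-empty finite lists of natural numbers, so that the list $(a)$ is the number $2a+1$. At every leaf, give the binary letters their intended meanings. At $u_j$, let $Cy$ hold iff the list $y$ has more than $j+1$ entries. The interpretation on the path is irrelevant.

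Clauses (\ref{c1})--(\ref{c6}) hold at every leaf under every valuation:
\begin{itemize}
\item Clauses (\ref{c1}) and (\ref{c2}) hold because $a<2a+1$ and $\tau(0,0)=t_0$.
\item In (\ref{c3}), the premises make $z$ an increasing list ending in $a,b$, and $p$ is $z$ with $b$ appended.
\item In (\ref{c4}), the premises say that $b$ immediately follows $a$ in $y$, that $z$ is an increasing extension of $y$, and that $q$ is $z$ with $b$ appended.
\item In (\ref{c5}), the premises give an increasing list $z=(a_0,\dots,a_{j+1})$ and an $i\leq j$ with $a=a_i$, $b=a_{i+1}$ and $t=\tau(i,j-i)$. The tiles of $(a,z)$ and $(b,z)$ are $\tau(i,j-i+1)$ and $\tau(i+1,j-i)$, as required.
\item Clause (\ref{c6}) holds because an increasing list has no repetitions.
\end{itemize}
If the premises of (\ref{c7}) hold, then $y=(a_0,\dots,a_j)$ and $a=a_j$, so the tile of $(a,y)$ is $\tau(j,0)$. If $j\notin K$, the conclusion holds at every leaf. If $j\in K$, it holds at $u_j$. Thus $w_{9d}\vDash\Diamond\xi$ under every valuation, and (Q2) gives $w_{2d}\vDash\zeta$.

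The formula $\gamma(a,y)$ holds at $w_{2d}$ because the leaves agree on the binary letters. The formula $\varepsilon(y,a,z)$ holds there when $z$ is $y$ with $a$ appended. Finally, $w_d\vDash\Box^{d+m}N(a,2a+1)$. Two more applications of (Q2) give $w_0\vDash\theta_{\mathcal T}$. \qed
\end{proof}

The converse uses finiteness twice: first to obtain uniformity, and then to bound the weight. The second use rests on the fact, also exploited in \cite{RS}, that on a finite frame a unary letter splits the domain into only finitely many classes.

\begin{lemma}\label{back}
If $\theta_{\mathcal T}$ has a model with $n$ worlds, $n$ finite, then $\mathcal T$ has a tiling of weight at most $n$.
\end{lemma}
\begin{proof}
\emph{Step 1: finding one world.} Apply (Q1) to the outer $\mathsf Q$. We get a world $w$, a non-empty set $U'\subseteq\delta(w)$ and a function $s:U'\to U'$ such that, for all $a\in U'$,
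$$w\vDash\Box^{d+m}N(a,s(a))\land\mathsf Qyz\big(\gamma(a,y)\land\varepsilon(y,a,z)\land\zeta\big).$$
For each $a\in U'$, apply (Q1) again. We get a world $v_a$ with $wR^dv_a$, a local domain $U_a$ with $\delta(w)\subseteq U_a\subseteq\delta(v_a)$, and a function $y\mapsto y\cdot a$ on $U_a$ such that
$$v_a\vDash\gamma(a,y)\land\varepsilon(y,a,y\cdot a)\land\zeta\qquad\text{for all }y\in U_a.$$

Pick $e\in U'$. There are only finitely many pairs $(v_a,U_a)$. So there are $k_0<k_1<\cdots$ such that all the elements $a_j:=s^{k_j}(e)$ have the same pair $(v,U)$. We do not need the $a_j$ to be distinct. Put
$$X=\{a_j\mid j\in\mathbb N\},\qquad\Lambda=\{u\mid vR^mu\}.$$
By $\zeta$ and (A), every instance of $\xi$ over $U$ is true at some world of $\Lambda$. In particular, $\Lambda\neq\emptyset$.

\emph{Step 2: settled atoms.} Call an atom over $U$ \emph{settled} if it has the same truth value at all worlds of $\Lambda$. Say that it \emph{holds} if it is true at all of them. By Step 1:
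\begin{itemize}
\item $N(a,s(a))$ holds for $a\in U'$;
\item $G(y,y\cdot a)$ and $E(a,y\cdot a)$ hold for $a\in X$ and $y\in U$;
\item $F(a,y)$ is settled for $F\in\mathcal F$, $a\in X$ and $y\in U$.
\end{itemize}
Every instance of a clause over $U$ is true somewhere in $\Lambda$. If all its atoms are settled, it is therefore true throughout $\Lambda$. The instances of (\ref{c1})--(\ref{c6}) used below contain only atoms of the three kinds just listed.

\emph{Step 3: the lists.} Define elements of $U$ by $y_0=s(a_0)$ and $y_{j+1}=y_j\cdot a_{j+1}$.

By (\ref{c1}), (\ref{c2}) and induction on $k$, the atom $L(a_j,s^k(a_j))$ holds for all $k\geq1$. Hence $L(a_j,a_{j+1})$ holds.

By (\ref{c1}), $I(a_0,y_0)$ holds. Apply (\ref{c3}) with
$$(a,b,y,z,p)=(a_j,\ a_{j+1},\ y_j,\ y_{j+1},\ y_{j+1}\cdot a_{j+1}).$$
By induction, $I(a_j,y_j)$ and $S(a_j,y_{j+1}\cdot a_{j+1})$ hold for all $j$.

Next, for $i<j$, apply (\ref{c4}) with
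$$(a,b,c,y,z,p,q)=(a_i,\ a_{i+1},\ a_{j+1},\ y_j,\ y_{j+1},\ y_j\cdot a_{i+1},\ y_{j+1}\cdot a_{i+1}).$$
By induction on $j$, starting from $j=i+1$, the atom $S(a_i,y_j\cdot a_{i+1})$ holds whenever $i<j$.

\emph{Step 4: the tiling.} Let $\tau(i,l)$ be the tile $t$ such that $T_t(a_i,y_{i+l})$ holds, if there is one. By (\ref{c6}) there is at most one. By (\ref{c1}), $\tau(0,0)=t_0$.

Suppose that $\tau(i,l)$ is defined, and put $j=i+l$. Apply (\ref{c5}) with
$$(a,b,y,z,p)=(a_i,\ a_{i+1},\ y_j,\ y_{j+1},\ y_{j+1}\cdot a_{i+1}).$$
Its premises hold, by Step 3 and $i<j+1$. So $\tau(i,l+1)$ and $\tau(i+1,l)$ are defined, and they match $\tau(i,l)$ vertically and horizontally. Thus $\tau$ is total and is a tiling.

\emph{Step 5: the weight.} Let $\Lambda_j=\{u\in\Lambda\mid u\vDash Cy_j\}$. By $\varepsilon$, we have $\Lambda_j\subseteq\Lambda_{j+1}$.

Suppose that $\tau(j,0)\neq t_*$. Then $T_{t_*}(a_j,y_j)$, being settled, is false throughout $\Lambda$. The instance of (\ref{c7}) with $(a,y,z)=(a_j,y_j,y_{j+1})$ is true at some $u\in\Lambda$, and its premises hold. So $u\in\Lambda_{j+1}\setminus\Lambda_j$. This can happen for at most $|\Lambda|\leq n$ values of $j$. \qed
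\end{proof}

\begin{theorem}\label{hard}
Let $B$ be a finite set of bundles that is not tame for increasing (constant) domains. Then finite-frame satisfiability of $\mathcal L_B$ over increasing (constant) domains is $\Sigma^0_2$-complete. It remains $\Sigma^0_2$-hard for formulas whose only predicate letter is one binary letter and which are promised to be satisfiable on some frame.
\end{theorem}
\begin{proof}
Proposition \ref{upper} gives the upper bound. Lemmas \ref{tiles}, \ref{forth} and \ref{back} give the lower bound, including the promise.

It remains to reduce the number of letters. Regard $Cy$ as a binary atom $C(y,y)$, and list the letters of $\theta_{\mathcal T}$ as $F_1,\dots,F_r$. Replace each $F_i(x,y)$ by $\Diamond^iP(x,y)$. The result $\theta'$ is in $\mathcal L_B$.

A model of $\theta'$ gives a model of $\theta_{\mathcal T}$ on the same frame, by interpreting $F_i$ as $\Diamond^iP$. Conversely, take the model of Lemma \ref{forth} and attach a path of $r$ new worlds to each leaf. At the $i$-th of these, interpret $P$ as $F_i$ was interpreted at the leaf. Since $\theta_{\mathcal T}$ evaluates its atoms only at the old leaves, this is a model of $\theta'$. Its frame is finite if the old one was. \qed
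\end{proof}

The arity in Theorem \ref{hard} cannot be lowered. Suppose all letters of a formula have arity at most one and the frame is finite. Identify two elements if they lie in the same local domains and satisfy the same letters at every world. This yields a finite model, so the problem is then in $\Sigma^0_1$.

\begin{corollary}
Under the assumptions of Theorem \ref{hard}, the set of $\mathcal L_B$ formulas valid on all finite frames is $\Pi^0_2$-complete, and hence not recursively axiomatizable. Moreover, no function computable with an oracle for the halting problem bounds the number of worlds needed by the finite-frame satisfiable formulas of $\mathcal L_B$.
\end{corollary}
\begin{proof}
The first claim holds because $\mathcal L_B$ is closed under negation. For the second, such a bound would let the oracle decide finite-frame satisfiability, by testing finitely many frames as in Proposition \ref{upper}. This is impossible for a $\Sigma^0_2$-complete set. \qed
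\end{proof}

The lower bound also holds on many smaller classes of frames. Call a class of finite frames \textbf{wide} if, for every $n$, it contains a frame with worlds $w_0Rw_1R\cdots Rw_{27}$, not necessarily distinct, where $w_{27}$ has at least $n$ successors. The finite equivalence relations are wide. So are the finite reflexive linear orders, the finite strict linear orders, and every class of finite frames containing one of these three.

\begin{corollary}\label{classes}
Under the assumptions of Theorem \ref{hard}, and with no restriction on predicate letters, satisfiability of $\mathcal L_B$ on any wide class is $\Sigma^0_2$-hard. If membership in the class is decidable, then satisfiability is $\Sigma^0_2$-complete and validity is $\Pi^0_2$-complete.
\end{corollary}
\begin{proof}
Take new nullary letters $P_1,\dots,P_{9d+1}$. In $\theta_{\mathcal T}$, written without abbreviations, replace each $\mathsf p\overline x\Box\mathsf s\overline y\,\varphi$ that lies in the scope of $i-1$ other bundles by $\mathsf p\overline x\Box\mathsf s\overline y\,(P_i\to\varphi)$. Call the result $\theta^*$. Since local domains are non-empty, the effect is to restrict that box to successors satisfying $P_i$.

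Given a model $\mathcal M$, let $\mathcal M^*$ have a copy $(w,i)$ of each world $w$, for $0\leq i\leq9d+1$. Let $(v,i)$ be a successor of $(w,i-1)$ iff $wRv$ and $v\vDash P_i$. Then
$$\mathcal M,w\vDash\theta^*\quad\text{iff}\quad\mathcal M^*,(w,0)\vDash\theta_{\mathcal T}.$$
So by Lemma \ref{back}, a model of $\theta^*$ on a finite frame gives a tiling of finite weight.

Conversely, suppose there is a tiling of finite weight $n$. As $9d\leq27$, the class has a frame with $w_0R\cdots Rw_{9d}$ and with $n$ distinct successors of $w_{9d}$. Give it the constant domain $\mathbb N$. For $1\leq i\leq9d$, make $P_i$ true only at $w_i$. Make $P_{9d+1}$ true exactly at the $n$ chosen successors, and interpret the other letters there as at the leaves in Lemma \ref{forth}. The part of $\mathcal M^*$ generated by $(w_0,0)$ is then the model of that lemma, so $\mathcal M,w_0\vDash\theta^*$.

For a decidable class, the upper bound follows as in Proposition \ref{upper}. \qed
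\end{proof}

\end{document}
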